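# On the Singular Part of the Monge–Kantorovich Dual Optimizer over an Irrational Rotation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This article determines how far an example of Beiglböck, Léonard and Schachermayer [BLS09, Example 3.1] can be improved. The example shows that the dual optimizer of a transport problem, which in general exists only in the bidual of $L^1$, may have a non-zero singular part. The cost is built from the $\pm1$ walk driven by a rotation $T$ of the circle. Mass may move along the identity, along $T$, and along a third map $x\mapsto T^{\tau(x)}x$. The rotation number $\alpha$ is manufactured for the purpose, and the size of the exponent $\tau$ is not studied.

We keep this cost throughout, and ask which $\alpha$ are possible and how small $\tau$ can be. The answer is governed by $\sigma_N$, the standard deviation of the first $N$ positions of the walk.

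Section 2 contains the finite versions of our arguments, the setting, and a discussion of earlier work.

In Section 3 we construct such an example for *every* irrational $\alpha$. On the three graphs its cost takes only the values $0,1,2$. The exponent satisfies $\int\min(1,|\tau|/N)\le C/\sigma_N$ for all $N$, with an absolute constant $C$.

Section 4 shows that this cannot be improved for any $\alpha$. Whenever the identity and $T$ remain optimal, as they do in [BLS09], the norm of the singular part is at most $\sqrt{12}\,\liminf_N\sigma_NJ_N$. Here $J_N$ is the mean of $\min(1,|\text{exponent}|/N)$ under the reference plan, which need not consist of three graphs. Moreover, along a sequence of scales depending only on $\alpha$, our example is asymptotically optimal with constant one.

Section 5 evaluates these bounds. The constant $\sqrt{12}$ is attained for almost every $\alpha$. For badly approximable $\alpha$ we find the exact optimal tail, $1/(\sqrt{2\pi}\,\sigma_N)$. A singular part is compatible with integrability of $\log^p(2+|\tau|)$ precisely for $p<\frac12$ when $\alpha$ is badly approximable, and precisely for $p<1$ for almost every $\alpha$.

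## 2 The finite case

We write $C$ for absolute constants, which may change from line to line.

Let $W$ be a finite set of times. Give each time an integer height, and let $\ell(t)$ be the number of times of height $t$. A *lift* is an injective map from a subset of $W$ into $W$ which raises the height by exactly one.

**Lemma 2.1.** *Suppose that $2z\in\mathbb Z$ and that $\ell(t)$ is a non-increasing function of $|t-z|$. Every lift extends to a lift whose domain omits exactly $\max\ell$ times. For this extension, the times outside the domain have height $\ge z$, and those outside the range have height $\le z$.*

*Proof.* For each $t$, extend the given matching between the heights $t$ and $t+1$ until it has $\min(\ell(t),\ell(t+1))$ pairs. The domain then omits $(\ell(t)-\ell(t+1))_+$ times of height $t$. These numbers vanish for $t<z$ and add up to $\max\ell$. The range is treated symmetrically. ∎

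The dual side is the following bound on the mass which has to leave $W$.

**Lemma 2.2.** *Let $(\rho_{ij})_{i,j\in\mathbb Z}$ be doubly stochastic, $W\subset\mathbb Z$ finite, and $F:W\to[0,\Lambda]$. Then*
$$\Big|\sum_{i,j\in W}\rho_{ij}(F_j-F_i)\Big|\le\Lambda\sum_{i\in W,\,j\notin W}\rho_{ij}.$$

*Proof.* The sum on the left equals $\sum_{i\in W,j\notin W}\rho_{ij}F_i-\sum_{i\notin W,j\in W}\rho_{ij}F_j$. The mass entering $W$ equals the mass leaving it, so both terms lie between zero and the right hand side. ∎

We also need two standard estimates.

**Lemma 2.3.** *Let $p$ be a symmetric log-concave probability on $\mathbb Z$ or $\mathbb Z+\frac12$, with variance $v$ and largest atom $m$. Then*
$$(1+12v)^{-1/2}\le m\le C(1+v)^{-1/2},$$
*and $p(t)\ge m(1-4m|t|)$ at every point $t$ of the lattice.*

*Proof.* Adding an independent uniform variable on $[-\frac12,\frac12]$ gives a density bounded by $m$. Such a density has variance at least $1/(12m^2)$, which is the first inequality.

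Let $t_0\in\{0,\frac12\}$ be the mode, let $j\ge1$, and write $p(t_0+j)=me^{-\lambda}$. Log-concavity gives $p(t_0+i)\le me^{-\lambda i/j}$ for $i\ge j$. For $j=\lceil2/m\rceil$ we have $e^{-\lambda}\le\frac12$, whence $v\le Cmj^3\le C/m^2$. For general $j$, summation gives $1\le2mj(1+1/\lambda)$. Hence $\lambda\le4mj$ if $4mj\le1$, and the last assertion follows. ∎

We now pass to the setting of [BLS09]. Both marginals are Lebesgue measure $\mu$ on $[0,1)$. Let $\alpha$ be irrational, $Tx=x+\alpha \bmod 1$, and $f=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. Define the walk by
$$S_0=0,\qquad S_{k+1}-S_k=f\circ T^k\quad(k\in\mathbb Z).$$
On the graph $\Gamma_k$ of $T^k$ put
$$\kappa(x,T^kx)=k,\qquad h(x,T^kx)=1+S_k(x).$$
Put $h=\infty$ off these graphs. The cost is $c=h_+$.

If $T^{(\tau)}x=T^{\tau(x)}x$ preserves $\mu$, we write $\Gamma_\tau$ for its graph and $\pi_\tau$ for the associated plan. In particular $\langle c,\pi_0\rangle=\langle c,\pi_1\rangle=1$. A plan $\gamma$ is *finite* if $\langle c,\gamma\rangle<\infty$. The two quantities to be compared are
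$$J_N(\gamma)=\int\min\Big(1,\frac{|\kappa|}N\Big)d\gamma,\qquad
\sigma_N^2=\int\min_{z\in\mathbb R}\frac1N\sum_{i=0}^{N-1}(S_i(x)-z)^2\,dx .$$

For a finite plan $\gamma$, let $P^{(\gamma)}$ be the infimum of the cost over all plans with bounded density with respect to $\gamma$. Let $L^1_S(\gamma)$ be the closure in $L^1(\gamma)$ of the sums $\varphi(x)+\psi(y)$ of integrable functions. A *dual optimizer* is an element $\hat h\in L^1_S(\gamma)^{**}$ with $\hat h\le c$ and $\langle\hat h,\gamma\rangle=P^{(\gamma)}$. By [BLS12, Theorem 3.1], one always exists. It splits as $\hat h^r+\hat h^s$, with $\hat h^r\in L^1(\gamma)$ and $\hat h^s$ purely finitely additive.

A *reference plan* is a finite plan which dominates a positive multiple of $\pi_0+\pi_1$. It has *value one* if $P^{(\gamma)}=1$, that is, if $\pi_0$ and $\pi_1$ are optimal. The next lemma isolates an argument from [BLS09, Section 3].

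**Lemma 2.4.** *If $\gamma$ is a reference plan of value one, every dual optimizer satisfies $\hat h^r=h$ and $\|\hat h^s\|=\langle h,\gamma\rangle-1$.*

*Proof.* The functional $\hat h$ takes equal values on signed measures with bounded densities and equal marginals. So the non-negative functional $c-\hat h$ vanishes on $\pi_0+\pi_1$, and hence on all signed measures bounded by a multiple of $\pi_0+\pi_1$.

The point mass at $(x,T^kx)$ has the same marginals, and the same integral of $h$, as
$$\sum_{i=0}^{k-1}\delta_{(T^ix,T^{i+1}x)}-\sum_{i=1}^{k-1}\delta_{(T^ix,T^ix)}\qquad(k\ge1),$$
$$\sum_{i=k}^{0}\delta_{(T^ix,T^ix)}-\sum_{i=k}^{-1}\delta_{(T^ix,T^{i+1}x)}\qquad(k\le0).$$
Integrating these expressions gives $\langle\hat h,\gamma|_E\rangle=\int_Eh\,d\gamma$ for all Borel sets $E\subseteq\Gamma_k$. As $k$ is arbitrary, $\hat h^r=h$. Finally, $\hat h\le c$ forces $\hat h^s\le0$, so $\|\hat h^s\|=\langle h,\gamma\rangle-\langle\hat h,\gamma\rangle$. ∎

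We close the section with the earlier work on which we draw.

The cost goes back to Ambrosio and Pratelli [AP03]. In [BLS09] the number $\alpha$ is a rapidly converging series $\sum(m_1\cdots m_j)^{-1}$ with prime $m_j$, and $\langle h,\pi_\tau\rangle\ge2-\varepsilon$. The singular mass is recorded there without the weight $\frac13$ of $\pi_\tau$, which we keep. The mere existence of a measure preserving $T^{(\tau)}$ with $S_\tau=1$ can be deduced from the ergodicity theorem of Conze and Keane [CK76]. That argument controls neither the size of $\tau$ nor the optimality of $\pi_0$ and $\pi_1$.

The renormalization of the occupation numbers of the walk is due to Aaronson and Keane [AK82]. Aaronson, Bromberg and Nakada [ABN17] represented them by random affine recursions, and our Lemma 3.4 is a relative of their construction. The Gaussian behaviour at scale $\sqrt{\log N}$ is known from Beck [Be14] and Bromberg and Ulcigrai [BU18].

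By a formula of Minkus [Mi82] (see also [Ho19]), the occupation numbers of the blocks used below are, up to sign, coefficients of Alexander polynomials of two-bridge links. Their unimodality is thus a theorem of Hartley [Ha79], strengthened by Banfield [Ba22]. We prove directly the form we need.

Invariant matchings with small displacement are studied for random sequences and Brownian motion in [HP05, LMT14], and integrability classes of exponents in [CJLT22]. Our lower bound quantifies the truncation argument of [BS11, Lemma 1.1]. It is analogous to the relation between the defect of a strict local martingale and the tail of its quadratic variation [ELY97].

## 3 A singular dual optimizer for every rotation

**Example 3.1.** *For every irrational $\alpha$ there is a Borel map $\tau:[0,1)\to\mathbb Z$ with the following properties.*

*(i) $T^{(\tau)}$ is a measure preserving almost sure bijection, and $S_{\tau(x)}(x)=1$ almost surely. Thus $c$ equals $1$ on $\Gamma_0$, equals $0$ or $2$ on $\Gamma_1$, and almost surely equals $2$ on $\Gamma_\tau$.*

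*(ii) The plans $\pi_0$ and $\pi_1$ are optimal among all plans carried by $\Gamma_0\cup\Gamma_1\cup\Gamma_\tau$. For $\pi^*=(\pi_0+\pi_1+\pi_\tau)/3$, every dual optimizer has a singular part of norm $\frac13$.*

*(iii) $\sigma_NJ_N(\pi_\tau)\le C$ for all $N\ge1$.*

We shall cut the walk into nested blocks to which Lemma 2.1 applies. The map $x\mapsto\frac12-x$ preserves $f$ almost everywhere and replaces $\alpha$ by $-\alpha$. So we may assume that $\beta:=2\alpha\in(0,1)$.

A *word* is a finite sequence of positive integers. Together with an initial sign, it describes a path which goes alternately up and down by these amounts. For a word $E$, let $|E|$ be the length of this path, and $D(E)$ its displacement when the initial sign is positive.

**Step $n=1$.** Put $y=2x\bmod1$, so that $T$ rotates $y$ by $\beta$. The walk changes direction exactly at the visits of $y$ to $[0,\beta)$. Let
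$$d=\lfloor1/\beta\rfloor,\qquad a_1=1-d\beta,\qquad b_1=(d+1)\beta-1,\qquad A_1=(d+1),\qquad B_1=(d).$$
Then $a_1/b_1$ is irrational, and $(a_1,b_1;A_1,B_1)$ has the following property.

$(*)$ The first return map of $y$ to $[0,a+b)$ adds $b$ on $[0,a)$ and subtracts $a$ on $[a,a+b)$. Until the return, the walk follows the word $A$ in the first case and the word $B$ in the second.

**General inductive step.** Passing to the first return to $[0,\max(a,b))$ preserves $(*)$. It performs one of the two moves
$$\mathsf L:(a,b;A,B)\mapsto(a-b,b;A,AB)\quad\text{if }a>b,$$
$$\mathsf R:(a,b;A,B)\mapsto(a,b-a;AB,B)\quad\text{if }a<b.$$
This is Euclid's algorithm, so each move occurs infinitely often.

Cut the sequence of moves, from the left, into groups $\mathsf{LR}^k\mathsf L$ and $\mathsf{RL}^k\mathsf R$ with $k\ge0$. Then merge each maximal succession of equal groups with $k=0$. The resulting pieces are our steps $n=2,3,\dots$. Step $n$ replaces $(A,B)=(A_{n-1},B_{n-1})$ by a pair $(A_n,B_n)$ of one of the forms
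$$\text{type I:}\quad\big(A(AB)^k,\,A(AB)^{k+1}\big)\ \text{ or }\ \big((AB)^{k+1}B,\,(AB)^kB\big),\qquad k\ge1,$$
$$\text{type II:}\quad\big(A,\,A^{2j}B\big)\ \text{ or }\ \big(AB^{2j},\,B\big),\qquad j\ge1.$$
Consecutive steps of type II have different forms. Put $k_n=k$ for type I, $k_n=0$ for type II, and $k_1=d$. Let
$$q_n=\max(|A_n|,|B_n|),\qquad q_0=1,\qquad s_n^2=\sum_{i\le n}(k_i+1)^2 .$$

For each $x$, the visits of $y$ to $[0,a_n+b_n)$ cut $\mathbb Z$ into intervals $(l,l']$, which we call *$n$-blocks*. Each has a *kind*, $A_n$ or $B_n$, and a sign $\epsilon=f(T^lx)$. The *centre* of a block of kind $E$ is
$$S_l(x)+\epsilon\,\frac{D(E)+1}2 .$$
Single times count as $0$-blocks, with their height as centre. Let $-u_n(x)$ be the centre of the $n$-block containing the time $0$. Then $u_n(T^ix)$ is the height $S_i(x)$, measured from the centre of the $n$-block containing $i$.

**Lemma 3.2** (Centres). *(i) The centres of neighbouring $n$-blocks differ by at most $\frac32$.*

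*(ii) Inside an $n$-block, consider the $(n-1)$-blocks of a given kind. Their centres are equidistributed on $r$ points of spacing one, placed symmetrically about the centre of the $n$-block. For type I, and for $n=1$, the number $r$ is the number of these blocks. For type II, $r=2$ for the $2j$ repeated blocks, and $r=1$ otherwise. In all cases $k_n\le r\le k_n+2$.*

*(iii) For type I, the centres of the $i$-th and the $i'$-th sub-block differ by at least $|i-i'|/2-1$.*

*Proof.* We show at the same time that $A_n$ and $B_n$ have an odd number of letters, and that $D(A_n)=D(B_n)+1$. This and (ii) are clear for $n=1$.

Suppose that it holds for $(A,B)$. Then the signs of successive blocks alternate. From a block of kind $E$ and sign $\epsilon$ to a following block of kind $E'$, the centre changes by $\epsilon(D(E)-D(E')-2)/2$. This proves (i).

The same rule gives the table below. We take the initial sign positive and measure heights from the centre of the first sub-block.

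| word | centres of the sub-blocks | displacement | centre |
|---|---|---|---|
| $A(AB)^k$ | $0;\ -1,-\frac12;\ \dots;\ -k,-k+\frac12$ | $D(A)-k$ | $-\frac k2$ |
| $(AB)^kB$ | $0,-\frac12;\ \dots;\ k-1,k-\frac32;\ k-\frac12$ | $D(B)+k$ | $\frac{k-1}2$ |
| $A^{2j}B$ | $0,-1;\ \dots;\ 0,-1;\ -\frac12$ | $D(B)$ | $-\frac12$ |
| $AB^{2j}$ | $0;\ -\frac12,\frac12;\ \dots;\ -\frac12,\frac12$ | $D(A)$ | $0$ |

Assertion (ii) and the induction hypothesis for the new pair can be read off. Number the sub-blocks from $i=0$. In the first two rows, the $i$-th centre is within $\frac12$ of $-i/2$ and of $(i-1)/2$ respectively. This gives (iii). ∎

**Lemma 3.3** (Lengths). *We have $q_n\ge\max(2,k_n+1)\,q_{n-1}$, and every $n$-block has length at least $q_{n-1}/2$. Moreover,*
$$|S_i(x)-u_n(T^ix)+u_n(x)|\le C(1+N/q_n)\qquad(0\le i\le N).\tag{1}$$

*Proof.* After the first step, and after a step of type I, the two lengths are within a factor two of each other. If one step of type II follows another, it repeats the longer word. Hence

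$(**)$ in a step $n$ of type II, the repeated word has length at least $q_{n-1}/2$.

The first two assertions now follow from the form of the words.

Next, among any three consecutive $n$-blocks one has length at least $q_n/2$. Indeed, if step $n+1$ has type I, both kinds occur among the three. If it has type II, the repeated kind occurs, and $(**)$ applies. So $[0,N]$ meets at most $C(1+N/q_n)$ blocks. The left side of (1) is the difference of two of their centres, and Lemma 3.2(i) gives (1). ∎

We now regard $x$ as a random point. By invariance of $\mu$, given the kind and the sign of the $n$-block containing $0$, the position of $0$ in that block is uniform. Let $\xi_i$ be the kind of the $i$-block containing $0$. Then $\xi_n,\xi_{n-1},\dots,\xi_1$ is a Markov chain with two states. Let $r_i$ be the number $r$ of Lemma 3.2(ii), which is a function of $(\xi_i,\xi_{i-1})$ (of $\xi_1$ alone for $i=1$).

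Given the chain and the sign of the $n$-block, the sub-blocks of the prescribed kinds are chosen independently and uniformly. The increment $u_i-u_{i-1}$ is then uniform on $r_i$ points of spacing one, placed symmetrically about zero. By this symmetry, its law does not depend on the sign of the $i$-block, and so the increments are independent.

The conditional law of $u_n$ is therefore a convolution of uniform laws. It is symmetric and log-concave, with variance
$$v_n=\frac1{12}\sum_{i\le n}(r_i^2-1).$$
Let $m_n$ be its largest atom, and put
$$M_n=\mathbb E[m_n],\qquad V_n^2=\mathbb E[v_n]=\int u_n^2\,d\mu .$$

**Lemma 3.4** (The law of $u_n$). *(i) Every $n$-block satisfies the hypothesis of Lemma 2.1, with $z$ its centre. For the block $W$ containing $0$, the mean of $\max\ell/|W|$ is $M_n$.*

*(ii) With absolute constants,*
$$1+V_n^2\asymp s_n^2,\qquad \operatorname{Var}(v_n)\le Cs_n^2,\qquad M_n\asymp 1/s_n,\qquad \mathbb E[m_n^2]\le C/s_n^2 .$$

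*(iii) For all $N,n\ge1$,*
$$(1-2q_n/N)V_n^2\le\sigma_N^2,\qquad\sigma_N\le V_n+C(1+N/q_n).$$
*In particular $\sigma_N\to\infty$.*

*Proof.* (i) Measured from the centre, the normalized occupation numbers of a block are a mixture of the conditional laws above. All these laws live on the same lattice and are non-increasing in $|t|$.

(ii) From $k_i\le r_i\le k_i+2$ we get
$$\frac1{36}\sum_{i\le n,\ k_i\ge2}(k_i+1)^2\le v_n\le\frac{s_n^2}3 .$$
An $i$-block contains at most one sub-block with $r_i=1$. So within an $(i+2)$-block, the event $r_i=r_{i+1}=r_{i+2}=1$ occupies at most one $(i-1)$-block. By Lemma 3.3 its probability is at most $2q_{i-1}/q_{i+1}\le\frac12$. Hence $V_n^2\ge\frac18\lfloor n/3\rfloor$. The indices with $k_i\le1$ contribute at most $4n$ to $s_n^2$, so $1+V_n^2\asymp s_n^2$.

The matrix counting the sub-blocks of each kind has determinant one. The transition matrix from $\xi_i$ to $\xi_{i-1}$ therefore has determinant
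$$\frac{|A_{i-1}||B_{i-1}|}{|A_i||B_i|}\le\frac12,$$
where we use $(**)$ for type II. A stochastic $2\times2$ matrix contracts oscillations by the modulus of its determinant. The oscillation of $r_i^2$ is at most $4(k_i+1)$. Thus
$$|\operatorname{Cov}(r_i^2,r_l^2)|\le C2^{-|i-l|}(k_i+1)(k_l+1),$$
and summation gives $\operatorname{Var}(v_n)\le Cs_n^2$.

By Chebyshev's inequality, $1+v_n\ge(1+V_n^2)/2$ outside an event of probability at most $C/s_n^2$. Lemma 2.3 now yields $\mathbb E[m_n^2]\le C/s_n^2$, and so $M_n\le C/s_n$. It also yields $m_n\ge(1+4s_n^2)^{-1/2}$.

(iii) For the upper bound, take $z=-u_n(x)$ in the definition of $\sigma_N$ and use (1). For the lower bound, the times $q_n\le i<N-q_n$ lie in blocks contained in $[0,N)$. The centre of a block is its mean height. So on each complete block, $\sum(S_i-z)^2\ge\sum u_n(T^ix)^2$ for every $z$. It remains to integrate over $x$. ∎

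*Construction of the Example.* There are four $n$-blocks up to translation, according to kind and sign. Inductively choose on each of them a lift as in Lemma 2.1 which extends the lifts already chosen on its sub-blocks.

Let $G_n$ be the set of $x$ for which the time $0$ belongs to the domain of the lift on its $n$-block, and let $\tau(x)$ be the image of $0$. The sets $G_n$ increase, and
$$\mu(G_n^c)=M_n\to0,\qquad|\tau|<q_n\ \text{ on }G_n .$$
Put $\tau=0$ on the remaining null set. The map $U=T^{(\tau)}$ is injective on $\bigcup_n G_n$ and is a rotation on each set $\{\tau=k\}$. This proves (i).

On $G_n$ we have $u_n\circ U-u_n=1$. For almost every $x\notin G_n$ we have $Ux\notin U(G_n)$, and so Lemma 2.1 gives
$$u_n(x)\ge0\ge u_n(Ux).\tag{2}$$
Since $\int(u_n\circ U-u_n)\,d\mu=0$, it follows that
$$\int_{G_n^c}\big(|u_n|+|u_n\circ U|\big)\,d\mu=\mu(G_n)\le1.\tag{3}$$

To prove (ii), consider the function $1+u_n(x')-u_n(x)$ of the pair $(x,x')$. Its integral is one under every plan. It equals $c$ on $\Gamma_0$, and by (2) it is at most $2=c$ on $\Gamma_\tau$. On $\Gamma_1$ it equals $c$ unless the times $0$ and $1$ lie in different $n$-blocks. This happens with probability at most $2/q_{n-1}$, and the error is then at most $\frac32$.

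So every plan on the three graphs costs at least $1-3/q_{n-1}$, for every $n$. Hence $\pi^*$ has value one. As $\langle h,\pi^*\rangle=\frac43$, Lemma 2.4 gives (ii).

For (iii), put $H_n=\int_{G_n}|\tau|\,d\mu$. Then
$$J_N(\pi_\tau)\le H_n/N+M_n\qquad\text{for all }n.\tag{4}$$
We claim that
$$H_n\le7q_{n-1}\qquad\text{if }n=1\text{ or step }n\text{ has type I}.\tag{5}$$
On $G_1$ we have $|\tau|=1$, which settles $n=1$. For type I, let $x\in G_n\setminus G_{n-1}$. The $(n-1)$-blocks containing $0$ and $\tau(x)$ have centres $-u_{n-1}(x)$ and $1-u_{n-1}(Ux)$. By Lemma 3.2(iii),
$$|\tau(x)|\le\big(5+2|u_{n-1}(x)|+2|u_{n-1}(Ux)|\big)\,q_{n-1}.$$
On $G_{n-1}$ we have $|\tau|<q_{n-1}$. So (5) follows from (3).

Given $N$, let $n\ge1$ be minimal with $N\le q_ns_n$. Lemma 3.4, applied with $n$ and with $n-1$, gives
$$\sigma_N\le Cs_n,\qquad \sigma_N\le CN/q_{n-1}.$$
(For $n=1$ the second bound is trivial.) If (5) applies, then (4) gives $J_N(\pi_\tau)\le C/\sigma_N$. Otherwise step $n$ has type II, so $s_n\le2s_{n-1}$. Then (4) with $n-1$, together with $H_{n-1}\le q_{n-1}$, gives the same bound. This proves (iii). ∎

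At certain scales the first term in (4) is negligible.

**Lemma 3.5.** *Let $N_n=\lfloor q_n\sqrt{s_n}\rfloor$. As $n\to\infty$,*
$$J_{N_n}(\pi_\tau)\le(1+o(1))M_n,\qquad \sigma_{N_n}\sim V_n,\qquad 1/N_n=o(M_n).$$

*Proof.* We have $q_1=s_1\ge2$. For $n\ge2$ and $K=\max(2,k_n+1)$, we have $q_n\ge Kq_{n-1}$ and
$$s_n^2\le s_{n-1}^2(1+K^2/4)\le K^2s_{n-1}^2/2 .$$
So $q_n/s_n$ grows by a factor at least $\sqrt2$ at each step.

If $s_n\le2s_{n-1}$, then $H_n-H_{n-1}\le q_nM_{n-1}\le Cq_n/s_n$. Otherwise step $n$ has type I and $s_n\le2(k_n+1)$, so (5) gives $H_n\le14q_n/s_n$. Summing, we obtain $H_n\le Cq_n/s_n$. The three assertions now follow from (4) and Lemma 3.4. ∎

## 4 A lower bound for the exponent

For a finite plan $\gamma$, the integral $\langle h,\gamma\rangle$ is well defined in $[-\infty,\infty)$.

**Theorem 4.1.** *Let $\alpha$ be irrational, and let $\gamma$ be a finite plan for the cost $c=h_+$. Then*
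$$|\langle h,\gamma\rangle-1|\le\sqrt{12}\,\liminf_{N\to\infty}\sigma_NJ_N(\gamma).\tag{6}$$
*Moreover $J_{N_n}(\pi_\tau)\sim M_n$, and*
$$|\langle h,\gamma\rangle-1|\le\liminf_{n\to\infty}\frac{J_{N_n}(\gamma)}{J_{N_n}(\pi_\tau)}.\tag{7}$$

Before the proof we record what this says about dual optimizers.

**Corollary 4.2.** *Let $\gamma$ be a reference plan.*

*(i) If $\gamma$ has value one, every dual optimizer satisfies*
$$\|\hat h^s\|\le\sqrt{12}\,\liminf_N\sigma_NJ_N(\gamma),\qquad
\|\hat h^s\|\le\frac13\liminf_n\frac{J_{N_n}(\gamma)}{J_{N_n}(\pi^*)}.$$

*(ii) If $\liminf_N\sigma_NJ_N(\gamma)=0$, then $\gamma$ has value one, and $h$ is its only dual optimizer.*

*Proof.* We have $J_{N_n}(\pi^*)\sim J_{N_n}(\pi_\tau)/3$, because $1/N_n=o(M_n)$. So (i) follows from Theorem 4.1 and Lemma 2.4.

In (ii), inequality (6) shows that $\langle c,\gamma'\rangle\ge\langle h,\gamma'\rangle=1$ for every plan $\gamma'$ with bounded density with respect to $\gamma$. Now apply Lemma 2.4. ∎

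Thus the bound in Example 3.1(iii) cannot be improved from $O(1)$ to $o(1)$, for any $\alpha$, even along a subsequence. Further, no reference plan of value one with at least the singular mass of $\pi^*$ satisfies $J_N(\gamma)\le(1-\varepsilon)J_N(\pi^*)$ for all large $N$.

Both parts of the theorem come from one estimate.

**Proposition 4.3.** *Let $N\to\infty$ along a sequence, and let $\Lambda_N\to\infty$. Let $Q_N(x)$ be the largest proportion of the heights $S_0(x),\dots,S_{N-1}(x)$ lying in a closed interval of length $\Lambda_N$. Put $Q_N=\int Q_N(x)\,dx$, and assume $\liminf Q_N>0$. Then every finite plan $\gamma$ satisfies*
$$|\langle h,\gamma\rangle-1|\le\liminf\frac{\Lambda_NJ_N(\gamma)}{Q_N}.$$

*Proof.* Write $g=h-1$, $\theta=\langle g,\gamma\rangle$, $W=\{0,\dots,N-1\}$ and $\eta=\Lambda_N^{-1/2}$. Choose a maximizing interval $I(x)$ which depends only on the finite path $(S_i(x))_{i\in W}$. Define $\Phi_x$ by
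$$\Phi_x(-\infty)=0,\qquad\Phi_x'(t)=\big(1-\eta\operatorname{dist}(t,I(x))\big)_+ .$$
Then $0\le\Phi_x\le\Lambda_N+\sqrt{\Lambda_N}$.

Let $w_k$ be the density of the first marginal of $\gamma|_{\Gamma_k}$. The matrix $\rho_{ij}(x)=w_{j-i}(T^ix)$ is doubly stochastic for almost every $x$. Exactly $\min(|k|,N)$ times $i\in W$ have $i+k\notin W$. So the mean mass leaving $W$ is $NJ_N(\gamma)$. By Lemma 2.2, the quantity
$$\Delta_N=\frac1N\int\sum_{i,j\in W}\rho_{ij}(x)\big(\Phi_x(S_j(x))-\Phi_x(S_i(x))\big)\,dx$$
satisfies
$$|\Delta_N|\le(\Lambda_N+\sqrt{\Lambda_N})\,J_N(\gamma).\tag{8}$$

Suppose first that $g\in L^1(\gamma)$. Put $\bar g=\sum_kw_kS_k$, so that $\int\bar g\,d\mu=\theta$. We have $S_j(x)-S_i(x)=S_{j-i}(T^ix)$, and
$$|\Phi_x(t+t')-\Phi_x(t)-t'\Phi_x'(t)|\le|t'|\min(1,\eta|t'|).$$
Linearizing, and then adding the terms with $j\notin W$, we obtain
$$\Big|\Delta_N-\frac1N\int\sum_{i\in W}\bar g(T^ix)\,\Phi_x'(S_i(x))\,dx\Big|
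\le\int|g|\Big(\min(1,\eta|g|)+\min\Big(1,\frac{|\kappa|}N\Big)\Big)d\gamma .$$
The right side tends to zero by dominated convergence.

Since $T$ is ergodic, $\bar g-\theta$ can be approximated in $L^1(\mu)$ by functions $\chi\circ T-\chi$ with $\chi$ bounded. Successive values of $\Phi_x'(S_i(x))$ differ by at most $\eta$. So summation by parts gives
$$\frac1N\Big|\sum_{i\in W}(\chi\circ T-\chi)(T^ix)\,\Phi_x'(S_i(x))\Big|\le\|\chi\|_\infty\Big(\frac2N+\eta\Big)\to0 .$$
Consequently $\Delta_N=\theta Q_N'+o(1)$, where
$$Q_N'=\frac1N\int\sum_{i\in W}\Phi_x'(S_i(x))\,dx\ge Q_N .$$
Together with (8), this proves the assertion.

If $\theta=-\infty$, put $g_K=\max(g,-K)$, with $K$ so large that $\langle g_K,\gamma\rangle<0$. As $\Phi_x$ is non-decreasing, the same computation gives $\Delta_N\le\langle g_K,\gamma\rangle Q_N'+o(1)$. Use (8) and let $K\to\infty$. ∎

*Proof of Theorem 4.1.* Fix $\delta>0$ and take $\Lambda_N=\delta\sigma_N$. Let $\sigma_N^2(x)$ be the variance of the empirical law of $S_0(x),\dots,S_{N-1}(x)$. Convolving this law with the uniform law on $[0,\Lambda_N]$ gives a density bounded by $Q_N(x)/\Lambda_N$. Hence
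$$\sigma_N^2(x)+\frac{\Lambda_N^2}{12}\ge\frac{\Lambda_N^2}{12\,Q_N(x)^2}.$$
Jensen's inequality yields $Q_N\ge\delta/\sqrt{12+\delta^2}$. Apply Proposition 4.3 and let $\delta\to0$ to obtain (6).

Now let $N=N_n$. By (1), $|S_i(x)+u_n(x)-u_n(T^ix)|\le C_1\sqrt{s_n}$ for $0\le i\le N$, with an absolute constant $C_1$. Take $\Lambda_N=2\delta s_n+2C_1\sqrt{s_n}$. The interval of this length centred at $-u_n(x)$ contains $S_i(x)$ whenever $|u_n(T^ix)|\le\delta s_n$. By Lemmas 2.3 and 3.4, for large $n$,
$$Q_N\ge\mu\{|u_n|\le\delta s_n\}\ge(2\delta s_n-1)\big(M_n-4\delta s_n\mathbb E[m_n^2]\big)\ge(2\delta s_n-1)M_n(1-C\delta).$$
For small $\delta$ this stays away from zero. Proposition 4.3, followed by $\delta\to0$, gives
$$|\langle h,\gamma\rangle-1|\le\liminf_n J_{N_n}(\gamma)/M_n.\tag{9}$$
For $\gamma=\pi_\tau$ the left side is one. With Lemma 3.5 we conclude that $J_{N_n}(\pi_\tau)\sim M_n$, and (7) follows. ∎

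## 5 The role of the rotation number

Constants in this section may depend on $\alpha$.

**Theorem 5.1.** *Let $\tau$ be the exponent constructed in Section 3.*

*(i) If $\alpha$ is badly approximable, then $\sigma_N\asymp\sqrt{\log N}$, and every finite plan $\gamma$ satisfies*
$$|\langle h,\gamma\rangle-1|\le\sqrt{2\pi}\,\liminf_N\sigma_N\,\gamma\{|\kappa|>N\}.$$
*The constant is attained, since $\mu\{|\tau|>N\}\sim1/(\sqrt{2\pi}\,\sigma_N)$.*

*(ii) For Lebesgue almost every $\alpha$, equality holds in (6) for $\gamma=\pi_\tau$.*

*(iii) Let $p>0$. Consider reference plans $\gamma$ of value one whose dual optimizers have a non-zero singular part and which satisfy $\int\log^p(2+|\kappa|)\,d\gamma<\infty$. For badly approximable $\alpha$, such a plan exists if and only if $p<\frac12$. For almost every $\alpha$, it exists if and only if $p<1$.*

*Proof.* Let $e_1,e_2,\dots$ be the lengths of the maximal strings of equal moves $\mathsf L$ or $\mathsf R$. They are the partial quotients of $\max(a_1/b_1,b_1/a_1)$, and $a_1/b_1$ is a unimodular image of $\beta$. Each step meets at most three strings, and each string meets at most three steps.

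*Proof of (i).* Here the $e_J$ are bounded. So $s_n^2\asymp n\asymp\log q_n$, the $r_i$ are bounded, and $0\le V_{n+1}^2-V_n^2\le C$. In particular $V_{n'}\sim V_n$ whenever $|n'-n|=O(\log n)$. Lemma 3.4(iii), applied with $n$ and with $n-\lceil\log_2n\rceil$, shows that
$$\sigma_N\sim V_n\asymp\sqrt{\log N}\qquad\text{for }q_{n-1}<N\le q_n .$$

The conditional characteristic function of $u_n$ is
$$\prod_{i\le n}\frac{\sin(r_it/2)}{r_i\sin(t/2)}.$$
As the $r_i$ are bounded, its modulus is at most $e^{-v_nt^2/C}$ on $[-\pi,\pi]$, and it equals $\exp(-v_nt^2/2+O(v_nt^4))$ near zero. Fourier inversion gives $m_n\sqrt{2\pi v_n}\to1$, uniformly as $v_n\to\infty$. By Lemma 3.4(ii), $v_n/V_n^2\to1$ in probability, and $V_nm_n$ is bounded in $L^2$. Hence
$$M_n\sim1/(\sqrt{2\pi}\,V_n).$$

For $q_{n-1}<N\le q_n$, put $n'=n+\lceil\log_2n\rceil$. Then
$$J_{N_{n'}}(\gamma)\le\gamma\{|\kappa|>N\}+1/n,$$
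so (9) gives the asserted inequality. On the other hand $\mu\{|\tau|>N\}\le M_{n-1}$, which gives the matching upper bound.

*Proof of (ii).* Fix $d$ and the first move. Since null sets correspond, we may draw $\min(a_1/b_1,b_1/a_1)$ uniformly from $(0,1)$. We use two classical facts [Kh64]. Given $e_1,\dots,e_J$, the probability that $e_{J+1}=i$ is comparable to $i^{-2}$, with absolute constants. Almost surely, $\sum_{i\le J}\log(1+e_i)=O(J)$. A string of length $e$ multiplies the maximal word length by at most $1+e$, so the second fact and Lemma 3.3 give $\log q_n\asymp n$.

Put $\Sigma_J^2=\sum_{i\le J}e_i^2$. Truncating the $e_i$ at $tJ$ and using Markov's inequality shows that $\mathbb P(\Sigma_J>tJ)\le C/t$. By Fatou's lemma,
$$\liminf_J\Sigma_J/J<\infty\qquad\text{almost surely}.\tag{10}$$
As $\Sigma_J$ increases, it follows that $\sum_J1/\Sigma_{2J}=\infty$.

Call a string *inner* if it is the middle part of a step of type I. Its length is then the corresponding $k_n$. Whether string $J+1$ is inner is determined by $e_1,\dots,e_J$. If it is not, then one of the values $e_{J+1}\in\{1,2\}$ leaves a single move unpaired, and so makes string $J+2$ inner. Thus, given $e_1,\dots,e_J$ and $t\ge1$, the following event has probability at least $1/(Ct)$:

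$(\dagger)$ either string $J+1$ is inner and has length at least $t$, or $e_{J+1}\le2$ and string $J+2$ is inner and has length at least $t$.

Take $t=K\Sigma_J$, with $J$ even and $K$ a fixed positive integer. By Lévy's conditional Borel–Cantelli lemma, $(\dagger)$ almost surely occurs infinitely often. When it does, the step $n$ concerned has $k_n\ge K\Sigma_J$ and $s_{n-1}\le C\Sigma_J$. As $K$ is arbitrary, $k_n/s_{n-1}\to\infty$ along a subsequence.

Now $M_n\le1/k_n$, because the largest atom of a convolution is at most that of each factor. Also $V_n^2\le s_{n-1}^2/3+(k_n+2)^2/12$. Along the subsequence,
$$\sigma_{N_n}J_{N_n}(\pi_\tau)\sim V_nM_n\le(1+o(1))/\sqrt{12},$$
which proves (ii).

*Proof of (iii).* We first show that, for almost every $\alpha$,
$$\liminf_N\frac{\sigma_N}{\log N}<\infty,\qquad\sigma_N\ge(\log N)^{1-o(1)}.\tag{11}$$
The first assertion follows from (10), since $\sigma_{q_n}\le Cs_n\le C\Sigma_{3n}$.

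For the second, fix $\varepsilon>0$. By $(\dagger)$, the probability that none of the first $2J$ strings is inner of length at least $J^{1-\varepsilon}$ is at most $\exp(-J^\varepsilon/C)$. This is summable, so $s_n\ge n^{1-o(1)}$ almost surely. By Lemma 3.4(iii), $\sigma_N^2\ge V_n^2/2$ for $N\ge q_{n+2}$. Since $\log q_n\asymp n$, this proves (11).

If $\int\log^p(2+|\kappa|)\,d\gamma<\infty$, dominated convergence gives $J_N(\gamma)\log^pN\to0$. Corollary 4.2(ii) then excludes a singular part when $p\ge\frac12$ and $\alpha$ is badly approximable. By (11) it does so when $p\ge1$, for almost every $\alpha$.

For smaller $p$ the plan $\pi^*$ has the required moment, because $\mu\{|\tau|\ge N\}\le J_N(\pi_\tau)\le C/\sigma_N$. ∎

As an illustration, take $\alpha=1/\sqrt2$, which is equivalent to $\beta=2-\sqrt2$. Then $a_1/b_1=\lambda:=1+\sqrt2$, and all $e_J$ equal $2$. Every step after the first has type II with $j=1$, and $q_n=2q_{n-1}+q_{n-2}$. In $(*)$, the interval of the longer word is $\lambda$ times as long as that of the shorter. Therefore
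$$V_n^2-V_{n-1}^2=\frac14\,\mu\{r_n=2\}=\frac14\cdot\frac{2\lambda q_{n-1}}{\lambda q_n+q_{n-1}}\longrightarrow\frac1{4\sqrt2}.$$
By Theorem 5.1(i), the optimal tail of a measure preserving exponent with $S_\tau=1$ is in this case
$$\mu\{|\tau|>N\}\sim\Big(\frac{2\sqrt2\,\log(1+\sqrt2)}{\pi\log N}\Big)^{1/2}.$$

## References

[ABN17] J. Aaronson, M. Bromberg, H. Nakada, *Discrepancy skew products and affine random walks*, Israel J. Math. 221 (2017); arXiv:1603.07233.

[AK82] J. Aaronson, M. Keane, *The visits to zero of some deterministic random walks*, Proc. London Math. Soc. 44 (1982).

[AP03] L. Ambrosio, A. Pratelli, *Existence and stability results in the $L^1$ theory of optimal transportation*, Lecture Notes in Math. 1813, Springer, 2003.

[Ba22] I. M. Banfield, *Christoffel words and the strong Fox conjecture for two-bridge knots*, arXiv:2212.04561.

[Be14] J. Beck, *Probabilistic Diophantine Approximation*, Springer, 2014.

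[BLS09] M. Beiglböck, C. Léonard, W. Schachermayer, *On the duality theory for the Monge–Kantorovich transport problem*, arXiv:0911.4475.

[BLS12] M. Beiglböck, C. Léonard, W. Schachermayer, *A generalized dual maximizer for the Monge–Kantorovich transport problem*, ESAIM Probab. Stat. 16 (2012); arXiv:1009.1118.

[BS11] M. Beiglböck, W. Schachermayer, *Duality for Borel measurable cost functions*, Trans. Amer. Math. Soc. 363 (2011).

[BU18] M. Bromberg, C. Ulcigrai, *A temporal central limit theorem for real-valued cocycles over rotations*, Ann. Inst. H. Poincaré Probab. Stat. 54 (2018); arXiv:1705.06484.

[CJLT22] A. Carderi, M. Joseph, F. Le Maître, R. Tessera, *Belinskaya's theorem is optimal*, arXiv:2201.06662.

[CK76] J.-P. Conze, M. Keane, *Ergodicité d'un flot cylindrique*, Séminaire de Probabilités, Rennes, 1976.

[ELY97] K. D. Elworthy, X.-M. Li, M. Yor, *On the tails of the supremum and the quadratic variation of strictly local martingales*, Séminaire de Probabilités XXXI, Springer, 1997.

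[Ha79] R. Hartley, *On two-bridged knot polynomials*, J. Austral. Math. Soc. 28 (1979).

[Ho19] J. Hoste, *A note on Alexander polynomials of 2-bridge links*, arXiv:1907.03812.

[HP05] A. E. Holroyd, Y. Peres, *Extra heads and invariant allocations*, Ann. Probab. 33 (2005).

[Kh64] A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, 1964.

[LMT14] G. Last, P. Mörters, H. Thorisson, *Unbiased shifts of Brownian motion*, Ann. Probab. 42 (2014).

[Mi82] J. Minkus, *The branched cyclic coverings of 2 bridge knots and links*, Mem. Amer. Math. Soc. 35 (1982).
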